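# Optimal Array Topologies for Matrix Completion in Colocated MIMO Radar: How Fast Can the Coherence Approach One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogerias and Petropulu showed that, for separated targets, a Uniform Linear Array (ULA) with $M$ antennas yields a MIMO radar data matrix of coherence $1+O(1/M)$. They left open which array topology is best. We determine the optimal rate over all planar arrays as $M\to\infty$, in the worst case over scenes with at most $K$ targets. The number $K\ge2$, the minimum angular separation $\eta$ and the field of view are fixed.

Suppose first that the antennas must keep a fixed minimum distance, smaller than half a wavelength. The least excess of the coherence over one is then $\Theta(M^{-1})$ if the field of view is at most $\pi+\eta$, and $\Theta(M^{-3/4})$ if it is wider. An Archimedean spiral attains the second rate.

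Without a spacing constraint, the least peak sidelobe level is $M^{-(b+a)/(b-a)}$ up to a polylogarithmic factor, where $[a,b]$ is the range of distances between unit target directions. The same rate is optimal for the excess coherence among arrays whose sidelobes lie below an explicit constant.

## I. Introduction

Matrix completion allows a colocated MIMO radar to forward only some of its matched filter outputs to the fusion center. The usual recovery guarantees depend on the coherence of the data matrix [2], which is at least one and is determined by the antenna positions and the target angles.

Kalogerias and Petropulu [1] proved that the coherence is $1+O(1/M)$ for ULAs and separated targets; see also [3]. For general planar arrays, they bounded it in terms of the peak sidelobe level. They observed experimentally that Archimedean spirals perform well [1, Remark 2], and they posed the choice of a coherence minimizing topology as an open problem.

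We solve the asymptotic form of this problem, for a bounded number of targets with fixed separation. Our contributions are the following.

1. Every planar array with a fixed minimum antenna spacing has worst case coherence at least $1+c/M$. Hence no such topology improves the order of the ULA bound in [1].
2. If the field of view exceeds $\pi+\eta$, the lower bound rises to $1+cM^{-3/4}$. For any required spacing below half a wavelength, both orders are attained: the first by two parallel ULAs, up to and including the critical field of view, and the second by an Archimedean spiral.
3. If antennas may be arbitrarily close, the rate $1/M$ can be beaten, but only polynomially. Every array has peak sidelobe level at least $M^{-\kappa}$, where $\kappa=(b+a)/(b-a)$. Every array with sidelobes below an explicit constant has coherence at least $1+cM^{-\kappa}$. One construction meets both bounds up to a polylogarithmic factor.

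The lower bounds apply to the coherence itself, as well as to its estimate in [1].

Lowering sidelobes by moving equally weighted antennas is a classical idea. Harrington [4] reached levels of about $2/M$ for linear arrays, and parametric planar layouts are compared numerically in [5]. For linear arrays on a fixed lattice, a sidelobe lower bound of order $1/M$ follows from the subarc inequality of Borwein and Erdélyi [6]. We are not aware of earlier matching bounds over all topologies.

Several ideas below come from elsewhere. Our $M^{-3/4}$ bound is in the spirit of the Fourier method for irregularities of distribution [7], and it uses the classical conflict between one sided support and a spectral gap [8]. Our use of positivity in Section IV was guided by the work of Bergweiler and Eremenko on polynomials with positive coefficients [9].

Section II fixes the model. Sections III and IV treat arrays with and without a spacing constraint. Section V compares specific topologies.

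## II. Background

### A. Arrays, Scenes and Coherence

We take the wavelength to be $2\pi$. An *array* is a set of $M$ distinct points $x_1,\dots,x_M\in\mathbb R^2$. It is *$d$-spaced* if all pairwise distances are at least $d$. With $\mathcal T(\theta)=(\cos\theta,\sin\theta)$, the steering matrix for the target angles $\theta_k$ is
$$\mathbf X(m,k)=e^{i x_m\cdot\mathcal T(\theta_k)}.$$
The coherence of an $r$-dimensional subspace $U\subseteq\mathbb C^M$ is $\frac Mr\max_m\|\mathbf P_U\mathbf e_m\|^2$.

The data matrix of [1] is $\boldsymbol\Delta=\mathbf X_r\mathbf D\mathbf X_t^T$, with $\mathbf D$ invertible and diagonal. When both steering matrices have full column rank, the column and row spaces of $\boldsymbol\Delta$ have the same coherences as the ranges of $\mathbf X_r$ and $\mathbf X_t$. We therefore study one array at a time.

Fix a field of view $\Phi\le2\pi$ and separations $0<\eta<\eta'\le\min\{\Phi,\pi\}$. Put
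$$a=2\sin(\eta/2),\qquad b=2\sin(\eta'/2).$$
Two angles $\theta,\theta'\in[-\Phi/2,\Phi/2]$ form an *admissible* pair if $a\le|\mathcal T(\theta)-\mathcal T(\theta')|\le b$. The setting of [1, Lemma 2] is $\Phi=\pi$, $\eta'=\pi-\eta$. That of [1, Example 1] is $\Phi=\eta'=\pi$.

**Definition 1 (Worst Case Coherence and Sidelobe Level).** For a given array, $\mu_K$ is the supremum of the coherence of the range of $\mathbf X$ over all sets of at most $K$ pairwise admissible angles. Let $\mathcal U$ be the set of differences $\mathcal T(\theta)-\mathcal T(\theta')$ of admissible pairs, and set
$$F(u)=\sum_{m=1}^Me^{iu\cdot x_m},\qquad \gamma(u)=\frac{F(u)}M,\qquad \rho=\max_{u\in\mathcal U}|\gamma(u)|.$$

In the notation of [1, Theorem 6], $\rho=\sqrt\beta/M$. Throughout, $K\ge2$ is fixed. Positive constants $c,C$, implied constants and the meaning of "large $M$" may depend on $K,\Phi,\eta,\eta',d$, but not on the array.

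Describing a pair by its gap $\alpha$ and its midpoint $\vartheta$ gives
$$\mathcal U=\Big\{\pm2\sin\tfrac\alpha2\,(-\sin\vartheta,\cos\vartheta):\ \eta\le\alpha\le\Phi,\ \ a\le2\sin\tfrac\alpha2\le b,\ \ |\vartheta|\le\tfrac{\Phi-\alpha}2\Big\}.\tag{1}$$

**Fact 1.** By (1), $\mathcal U$ contains the points $(0,u)$ with $a\le u\le b$, and those with $a<u<b$ are interior points. If $\Phi>\pi+\eta$, then $\mathcal U$ contains an annulus $a\le|u|\le a'$ with $a'>a$.

### B. Coherence Versus Sidelobes

Gershgorin's theorem gives $\lambda_{\min}(\mathbf X^H\mathbf X)\ge M(1-(K-1)\rho)$. This yields the estimate of [1]:
$$\mu_K\le\frac1{1-(K-1)\rho}\qquad\text{if }(K-1)\rho<1.\tag{2}$$

Our lower bounds use two targets. Let $u\in\mathcal U$ with $0<|\gamma(u)|<1$, and define
$$z_m=e^{iu\cdot x_m},\qquad t_m=\frac{\operatorname{Re}(\bar\gamma z_m)}{|\gamma|},\qquad\delta(u)=|\gamma|-\min_mt_m.$$
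The $t_m$ have mean $|\gamma|$, so $\delta(u)\ge0$.

After a unimodular scaling of its rows, $\mathbf X$ has columns $\mathbf 1$ and $\mathbf z$. An orthonormal basis of its range is $\mathbf 1/\sqrt M$ and $(\mathbf z-\gamma\mathbf 1)/\sqrt{M(1-|\gamma|^2)}$. The coherence is therefore
$$\max_m\frac{1-|\gamma|t_m}{1-|\gamma|^2}=1+\frac{|\gamma|\,\delta(u)}{1-|\gamma|^2}.$$
In particular,
$$\mu_K-1\ge|\gamma(u)|\,\delta(u).\tag{3}$$
The factor $\delta(u)$ can vanish. We control it separately in each of the next two sections.

## III. Optimal Coherence for Arrays with a Minimum Spacing

**Theorem 1 (Optimal Rates for Spaced Arrays).** *Fix $d>0$, and let*
$$s=\begin{cases}1,&\Phi\le\pi+\eta,\\ 3/4,&\Phi>\pi+\eta.\end{cases}$$
*For all large $M$, the following hold.*

*(i) Every $d$-spaced array satisfies $\mu_K\ge1+cM^{-s}$ and $\rho\ge cM^{-s}$.*

*(ii) If $d<\pi$, some $d$-spaced array satisfies $\mu_K\le1+CM^{-s}$ and $\rho\le CM^{-s}$. For $s=1$, one may take two parallel ULAs. For $s=3/4$, one may take the Archimedean spiral array*
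$$\Big\{p\sqrt{m/\pi}\;\mathcal T\big(2\sqrt{\pi m}\big):\ m_0<m\le m_0+M\Big\},\tag{4}$$
*where $p=(d+\pi)/2$ and $m_0$ is a sufficiently large integer depending only on $d$.*

The proof uses two tools. The first is an extension of the Logvinenko–Sereda theorem.

**Theorem 2 (Kovrijkine [10, Theorem 4], special case).** *Let $f\in L^2(\mathbb R^2)$ have Fourier transform supported in a union of $n$ axis parallel squares of side $\ell_1$. Let $E$ be a measurable set that fills at least half of every axis parallel square of side $\ell_2$. Then $\|f\|_2\le A\|f\|_{L^2(E)}$, where $A$ depends only on $n$ and $\ell_1\ell_2$.*

The second tool detects an antenna on the edge of an array using only a prescribed small set of frequencies.

**Lemma 1 (Edge Detector).** *Let $I$ be a bounded open interval and let $\varepsilon,d>0$. There exist $\chi\in C_c^\infty(I\times(-\varepsilon,\varepsilon))$ and $L>0$ such that $H(x)=\int\chi(u)e^{iu\cdot x}du$ satisfies*
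$$\operatorname{Re}\sum_{x\in\mathcal Y}H(x)\ge\frac12$$
*for every $d$-spaced set $\mathcal Y$ that contains $0$ and avoids the open disc of radius $L$ centered at $(-L,0)$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Parts 1 and 2 establish (i). Parts 3 and 4 bound $\rho$ for the two constructions, which gives (ii) by (2).

#### 1) Sidelobe energy created by the edge

By Fact 1, we can choose $I$ and $\varepsilon$ as follows. If $s=1$, the rotation of $\bar I\times[-\varepsilon,\varepsilon]$ through $\pi/2$ lies in the interior of $\mathcal U$. If $s=3/4$, all rotations of this rectangle do. Fix a smooth function $0\le\chi_0\le1$ that is supported in $\mathcal U$ and equals one on these rotated rectangles. Take $\chi$ and $L$ from Lemma 1.

Call an antenna $x$ *exposed*, with unit normal $e$, if the open disc of radius $L$ centered at $x-Le$ contains no antenna. Let $\mathbf O$ be the rotation taking $(1,0)$ to $e$, and put $\chi_x(u)=\chi(\mathbf O^{-1}u)e^{-iu\cdot x}$. Lemma 1 gives
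$$\Big|\int F\chi_x\,du\Big|=\Big|\sum_mH\big(\mathbf O^{-1}(x_m-x)\big)\Big|\ge\frac12.\tag{5}$$
A lowest antenna is exposed with normal $(0,1)$. The Cauchy–Schwarz inequality then gives $\|F\chi_0\|_2\ge c$.

Now let $s=3/4$. Suppose there are $B$ exposed antennas, and select one normal for each. Integration by parts gives
$$|\langle\chi_x,\chi_{x'}\rangle|\le C(1+|x-x'|)^{-3},$$
uniformly in the normals. Since the array is $d$-spaced, this Gram matrix has bounded row sums and hence bounded operator norm. As $\chi_0\chi_x=\chi_x$, summing the square of (5) yields
$$B\le C\|F\chi_0\|_2^2.\tag{6}$$

We claim that $B\ge c\sqrt M$. Cut the plane into horizontal strips of unit width, and also into vertical ones. A unit square holds at most $C$ antennas, so one of the two families, say the horizontal one, has at least $c\sqrt M$ occupied strips.

In each occupied strip, draw the horizontal line through one antenna. Slide a disc of radius $L$, centered on this line, from the far left until it first touches the array. The antenna it touches is exposed and lies within distance $L$ of the line. Each antenna thus arises from at most $2L+2$ strips, which proves the claim.

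In both cases we have shown that
$$\|F\chi_0\|_2\ge cM^{1-s}.\tag{7}$$
The left side is at most $CM\rho$, so $\rho\ge cM^{-s}$.

#### 2) From sidelobe energy to coherence

Put $n=800$. Relabel the antennas so that, for $1\le j<n$, the antenna $x_{j+1}$ is a farthest one from $\{x_1,\dots,x_j\}$. Let $R$ be the distance from $x_n$ to $\{x_1,\dots,x_{n-1}\}$. Then $x_1,\dots,x_n$ are at least $R$ apart, and every antenna is within distance $R$ of one of them. Comparing areas gives $M\le n(1+2R/d)^2$, so $R\ge c\sqrt M$.

For $l=1,2$, define $g_l(u)=\frac1n\sum_{j\le n}e^{ilu\cdot x_j}$. On an axis parallel square of side $3n/R$, the mean of $e^{ilu\cdot(x_j-x_k)}$ has modulus at most $2\sqrt2/(3n)<1/n$ whenever $j\ne k$. So the mean of $|g_1|^2+|g_2|^2$ is at most $4/n$. By Markov's inequality, the set
$$E=\{u:|g_1(u)|^2+|g_2(u)|^2\le1/100\}$$
fills at least half of every such square.

Let $u\in E\cap\mathcal U$ with $\gamma(u)\ne0$. The $z_m$ are not all equal, so $|\gamma(u)|<1$. Moreover,
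$$\frac1n\sum_{j\le n}t_j\le|g_1|\le0.1,\qquad\frac1n\sum_{j\le n}|t_j|\ge\frac1n\sum_{j\le n}t_j^2\ge\frac{1-|g_2|}2\ge0.45.$$
Hence some $t_j\le-0.175$, and $\delta(u)\ge1/6$. By (3),
$$|F|\le6M(\mu_K-1)\quad\text{on }E\cap\mathcal U.\tag{8}$$

Obtain $\tilde\chi_0$ by truncating the Fourier transform of $\chi_0$ to the disc of radius $R$. Since $\chi_0$ is smooth, $\|\chi_0-\tilde\chi_0\|_2\le CR^{-4}$, and therefore $\|F(\chi_0-\tilde\chi_0)\|_2\le C/M$. The Fourier transform of $F\tilde\chi_0$ is supported in $n$ squares of side $4R$. Applying Theorem 2 to $F\tilde\chi_0$ and using (8), we get
$$\|F\chi_0\|_2\le C\|F\chi_0\|_{L^2(E)}+\frac CM\le CM(\mu_K-1)+\frac CM.\tag{9}$$
Together with (7), this proves (i).

#### 3) Two parallel ULAs

Let $\Phi\le\pi+\eta$. Place antennas at $(0,kd)$ and $(3\pi/a,kd)$ for $1\le k\le\lfloor M/2\rfloor$, and add one at the origin if $M$ is odd. This array is $d$-spaced, and
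$$|F(u)|\le1+2\Big|\cos\frac{3\pi u_1}{2a}\Big|\,\Big|\sum_ke^{ikdu_2}\Big|.\tag{10}$$
Since $d<\pi$ and $|u_2|\le2$, the last factor is at most $C/|u_2|$.

For $u$ as in (1), we have $|\vartheta|\le\frac\pi2-\frac{\alpha-\eta}2$. Hence
$$|u_2|\ge a\sin\frac{\alpha-\eta}2\ge\frac a\pi(\alpha-\eta).$$
Also $0\le|u|-a\le\alpha-\eta$ and $0\le|u|-|u_1|\le|u_2|$. It follows that $\big||u_1|-a\big|\le C|u_2|$. The cosine in (10) vanishes at $|u_1|=a$, so it is $O(|u_2|)$. Thus $|F|\le C$ on $\mathcal U$.

#### 4) The spiral

Write $\psi(t)=2\sqrt{\pi t}$ and $r(t)=p\psi(t)/(2\pi)$. The antenna with index $m$ in (4) has polar coordinates $(r(m),\psi(m))$.

*Spacing.* Let $m<m'$ and $\Delta=\psi(m')-\psi(m)$. If $\Delta\ge2\pi d/p$, the two radii differ by at least $d$. Otherwise, $\Delta$ lies in the interval $[\psi(m+1)-\psi(m),\,2\pi d/p]$, and the distance between the antennas is at least $2r(m)\sin(\Delta/2)$. This expression is concave in $\Delta$. As $m\to\infty$, its values at the two endpoints tend to $p$ and to $\infty$. So the array is $d$-spaced once $m_0$ is large.

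*Reduction to an integral.* Let $u=|u|\mathcal T(\varphi)$ with $a\le|u|\le2$, and put $q=p|u|/(2\pi)$. Then $q$ stays in a compact subset of $(0,1)$. We have $F(u)=\sum_me^{ih(m)}$, where
$$h=q\psi\cos(\psi-\varphi),\qquad h'=2\pi q\Big(\frac{\cos(\psi-\varphi)}\psi-\sin(\psi-\varphi)\Big).$$
For $m_0$ large and $t\ge m_0$, we have $|h'|\le2\pi-c$ and $h^{(k+1)}=O(t^{-k/2})$.

By Poisson summation, $F(u)$ equals $O(1)$ plus the symmetric sum over $l\in\mathbb Z$ of the integrals $\int_{m_0}^{m_0+M}e^{ih_l(t)}dt$, where $h_l=h-2\pi lt$. For $l\ne0$, we have $|h_l'|\ge c|l|$. Set $A_0=1$ and $A_{k+1}=-(A_k/(ih_l'))'$, so that
$$\int A_ke^{ih_l}=\Big[\frac{A_ke^{ih_l}}{ih_l'}\Big]+\int A_{k+1}e^{ih_l},\qquad A_k=O(t^{-k/2}l^{-2})\quad(k=1,2,3).$$
For $k=0$, the boundary terms are $e^{ih}/(i(h'-2\pi l))$. They become $O(l^{-2})$ when $l$ is paired with $-l$. The remaining boundary terms and $\int|A_3|$ are also $O(l^{-2})$. Keeping the term $l=0$ and changing variables gives
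$$F(u)=\frac1{2\pi}\int_0^{\Psi}\psi\,e^{iq\psi\cos(\psi-\varphi)}d\psi+O(1),\qquad\Psi=\psi(m_0+M).\tag{11}$$

*Estimating the integral.* Van der Corput's lemma [11, Ch. VIII] gives
$$\Big|\int_{\mathcal I}e^{iy\cos(\sigma-\varphi)}G(\sigma)\,d\sigma\Big|\le Cy^{-1/2}\|G\|_{C^1}\tag{12}$$
for $y\ge1$ and every interval $\mathcal I\subseteq[0,2\pi]$.

Let $n=\lfloor\Psi/2\pi\rfloor$ and $\tau=q\cos(\sigma-\varphi)$. The incomplete last turn in (11) contributes $O(\sqrt n)$, by (12) with $y=2\pi nq$ and $G=(2\pi n+\sigma)e^{i\tau\sigma}$. For the complete turns, we use the identity
$$\sum_{k=0}^{n-1}e^{i\tau(2\pi k+\sigma)}=\frac1{2\pi}\int_0^{2\pi n}e^{i\tau y}dy+(e^{2\pi in\tau}-1)\,\mathcal B(\tau,\sigma),$$
where
$$\mathcal B(\tau,\sigma)=\frac{e^{i\tau\sigma}}{e^{2\pi i\tau}-1}-\frac1{2\pi i\tau}.$$
The poles at $\tau=0$ cancel, so $\mathcal B$ is smooth for $|\tau|<1$. Treating $\tau$ as a free variable and applying $-i\partial_\tau$, we obtain
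$$\sum_{k=0}^{n-1}(2\pi k+\sigma)e^{i\tau(2\pi k+\sigma)}=\frac1{2\pi}\int_0^{2\pi n}ye^{i\tau y}dy+2\pi n\,e^{2\pi in\tau}\mathcal B(\tau,\sigma)+O(1).$$
Now substitute $\tau=q\cos(\sigma-\varphi)$ and integrate over $\sigma\in[0,2\pi]$. The first term gives the Bessel integral
$$\int_0^{2\pi n}yJ_0(qy)\,dy=\frac{2\pi n}qJ_1(2\pi nq)=O(\sqrt n).$$
The second gives $O(\sqrt n)$ by (12). Since $n=O(\sqrt M)$, we conclude that $|F|\le CM^{1/4}$ on $\mathcal U$. ∎

## IV. Optimal Coherence for Arbitrary 2D Arrays

The model of [1] imposes no minimum spacing. In that generality the answer is different, and its exponent does not depend on $\Phi$. Define
$$\kappa=\frac{b+a}{b-a},\qquad n_0=\Big\lceil\frac{8a}{b-a}\Big\rceil,\qquad\rho_0=\frac{15^{-n_0}}2.$$
For example, $\rho_0=1/30$ whenever $b\ge9a$.

**Theorem 3 (Optimal Exponent for Arbitrary Arrays).**

*(i) Every array, of any size $M$, satisfies $\rho\ge M^{-\kappa}$.*

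*(ii) Every array with $\rho\le\rho_0$ satisfies $\mu_K\ge1+cM^{-\kappa}$.*

*(iii) For every large $M$, there is an array for which both $\rho$ and $\mu_K-1$ are at most $CM^{-\kappa}(\log M)^{51\kappa}$.*

The lower bounds rest on the following inequality of Jensen type.

**Lemma 2 (Weighted Logarithmic Integral).** *Let $f(u)=\sum_{m=1}^Me^{iy_mu}$, where the $y_m$ are real and not necessarily distinct. For every $L>0$,*
$$\int_0^L(L-u)\log|f(u)|\,du\ge0.$$

*Proof.* We may assume that $\min_my_m=0$. For $\epsilon>0$, the function
$$v(u,t)=\tfrac12\log\big(|f(u+it)|^2+\epsilon\big)$$
is smooth and subharmonic. The coefficients of $f$ are positive, so $v(u,t)\le v(0,t)$. Put $G(t)=\int_{-L}^L(L-|u|)\,v(u,t)\,du$. Then
$$G''(t)\ge-\int_{-L}^L(L-|u|)\,v_{uu}\,du=2v(0,t)-v(L,t)-v(-L,t)\ge0.$$
As $t\to\infty$, $f(u+it)$ tends uniformly to $\#\{m:y_m=0\}\ge1$. So $G$ is convex and has a finite nonnegative limit, which forces $G(0)\ge0$. Let $\epsilon\to0$ and use that $|f|$ is even on the real line. ∎

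For the construction, we first design a positive amplitude taper. We then replace it by equally weighted antennas.

**Lemma 3 (A Positive Taper).** *Let $0<a<\pi$ and $\kappa=\pi/(\pi-a)$. For large $\Lambda$, put $N=e^{\Lambda(\pi-a)}$ and $J=\lceil\Lambda^5\rceil$. There exist $w_1,\dots,w_{4J}\ge1$ such that*
$$\sum_nw_n\asymp NJ^2,\qquad\Big|\sum_nw_ne^{inu}\Big|\le CN^{1-\kappa}\quad(a\le u\le2\pi-a).$$

*Proof.* See Appendix B. ∎

**Theorem 4 (Kane [12, Theorem 4], weakened form).** *Let $\sigma$ be a Borel probability measure on a compact path connected space. Let $\mathcal P$ be an $n$-dimensional space of continuous real functions containing the constants. Suppose that $\sup f\le A\int f\,d\sigma$ for every nonnegative $f\in\mathcal P$. Then, for every integer $M>nA$, there are points $y_1,\dots,y_M$, not necessarily distinct, such that $\frac1M\sum_mf(y_m)=\int f\,d\sigma$ for all $f\in\mathcal P$.*

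*Proof of Theorem 3.* In Parts 1 and 2, $u$ is a scalar that stands for the point $(0,u)$, and $y_m$ is the second coordinate of $x_m$.

#### 1) The sidelobe bound

Apply Lemma 2 with $L=a+b$, and use $|\gamma|\le1$ outside $[a,b]$. The weight $L-u$ has mass $L^2/2$ on $[0,L]$ and mass $L(b-a)/2$ on $[a,b]$. Therefore
$$\frac2{L(b-a)}\int_a^b(L-u)\log|\gamma(u)|\,du\ge-\kappa\log M.\tag{13}$$
The left side is a weighted average, and by Fact 1 it is at most $\log\rho$. This proves (i).

#### 2) The coherence bound

Assume $\rho\le\rho_0$, and discard the finitely many zeros of $\gamma$ in $[a,b]$. We claim that, for every $\epsilon>0$,
$$\big|\{u\in[a,b]:\delta(u)\le\epsilon\}\big|\le C\epsilon.\tag{14}$$

Suppose that $\delta(u)\le\epsilon$. The numbers $t_m-|\gamma|$ have mean zero and are at least $-\epsilon$, so their mean modulus is at most $2\epsilon$. Put $\zeta_\pm=(\gamma/|\gamma|)\,e^{\pm i\arccos|\gamma|}$. Then
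$$|z_m-\zeta_+|\,|z_m-\zeta_-|=2\big|t_m-|\gamma|\big|,\qquad|\zeta_+-\zeta_-|\ge\sqrt3.$$
The mean distance from $z_m$ to $\{\zeta_+,\zeta_-\}$ is thus at most $8\epsilon/\sqrt3\le5\epsilon$.

Now let two points of the set in (14) differ by $w$, where $0<w\le(b-a)/4$. Dividing the two approximations gives unimodular numbers $W_m$, taking at most four values, with
$$\frac1M\sum_m|e^{iwy_m}-W_m|\le10\epsilon.$$
Choose an integer $l\ge1$ such that $h=lw$ lies in $[(b-a)/8,(b-a)/4]$. Put $n=\lceil a/h\rceil\le n_0$ and $S_j=\frac1M\sum_mW_m^{lj}$. For $n\le j\le n+3$, we have $jh\in[a,b]$, and so
$$|S_j|\le|\gamma(jh)|+10\epsilon lj\le\rho_0+10\epsilon b/w.$$

We finish with a crude form of Turán's power sum argument [7]. The sequence $S_j$ obeys a recurrence of order four with unimodular characteristic roots. Hence $|S_j|\le15\max_{1\le k\le4}|S_{j+k}|$, and
$$1=S_0\le15^{n_0}\big(\rho_0+10\epsilon b/w\big).$$
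By the choice of $\rho_0$, this gives $w\le C\epsilon$. Thus the set in (14) meets each quarter of $[a,b]$ in a set of diameter at most $C\epsilon$, which proves (14).

It follows from (14) that $\int_a^b\log^+(1/\delta)\,du\le C$. By (3), almost everywhere on $[a,b]$,
$$\log|\gamma|\le\log(\mu_K-1)+\log^+(1/\delta).$$
Substituting this into (13) proves (ii).

#### 3) The construction

We bound $\gamma$ on the whole annulus $a\le|u|\le b$. After rescaling the plane, we may assume $a+b=2\pi$, so that $\kappa=\pi/(\pi-a)$. Apply Lemma 3 with $\Lambda$ chosen so that $N=M/(\log M)^{51}$. Then $J\asymp(\log M)^5$.

On the shell $\mathcal S=\{y\in\mathbb R^3:4J\le|y|\le8J\}$, let $\sigma$ be the probability measure with density
$$\frac{w_n}{Z|y|}\qquad\text{for }4J+n-1\le|y|<4J+n.$$
The normalizing constant satisfies $Z\asymp NJ^3$. For $v\in\mathbb R^3$ with $a\le|v|\le b$,
$$\Big|\int e^{iv\cdot y}d\sigma\Big|=\frac{4\pi}{Z|v|}\Big|\sum_nw_n\int_{4J+n-1}^{4J+n}\sin(|v|t)\,dt\Big|\le\frac CZ\Big|\sum_nw_ne^{in|v|}\Big|\le CN^{-\kappa}.\tag{15}$$
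Since $w_n\ge1$, the measure $\sigma$ dominates $c/(NJ)$ times the uniform probability measure on $\mathcal S$.

Let $\mathcal P$ consist of the real polynomials of degree at most $D=300J$. Its dimension is $O(J^3)$. Let $f\in\mathcal P$ be nonnegative on $\mathcal S$. A maximizer of $f$ on $\mathcal S$ lies in a closed ball of radius $2J$ contained in $\mathcal S$. On that ball, Markov's polynomial inequality gives $|\nabla f|\le CD^2J^{-1}\sup_{\mathcal S}f$. Hence $f\ge\frac12\sup_{\mathcal S}f$ on at least a fraction $cD^{-6}$ of $\mathcal S$, and
$$\sup_{\mathcal S}f\le CNJ^7\int f\,d\sigma.$$

Since $NJ^{10}=O(M/\log M)$, Theorem 4 supplies $M$ points whose average integrates $\mathcal P$ exactly. On $\mathcal S$ we have $|v\cdot y|<51J$, so $e^{iv\cdot y}$ differs from its Taylor polynomial of degree $D$ by at most $(51eJ/D)^D\le2^{-D}$. As $2^{-D}=o(N^{-\kappa})$, the bound (15) also holds for the average over these $M$ points.

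Project the points onto their first two coordinates and take $v=(u,0)$. An arbitrarily small perturbation makes the projections distinct. The resulting array has $\rho\le CN^{-\kappa}$, and (2) completes the proof. ∎

**Remark 1.** Part (ii) needs some hypothesis that the array distinguishes the targets. Let $K=2$ and $\Phi<\pi+\eta$, and place $M/2$ antennas very near each of $(0,0)$ and $(0,1)$. As the two clusters shrink, $\mu_2\to1$ with $M$ fixed, while the array degenerates to two antennas. The condition $\rho\le\rho_0$ excludes this. It holds eventually along any sequence of arrays for which the bound (2) tends to one. Theorem 1 needs no such condition.

## V. Discussion

*The ULA.* In the setting of [1, Lemma 2] with $\eta<\pi/2$, the half wavelength ULA has $\mu_K=1+O(1/M)$. By Theorem 1(i), this order is optimal among planar arrays with any fixed minimum spacing.

*Circles and spirals.* Every antenna of a circular array is exposed. For $\Phi>\pi+\eta$, inequalities (6) and (9) therefore give $\mu_K\ge1+cM^{-1/2}$ for all large $d$-spaced circular arrays. The spiral (4) reaches $1+O(M^{-3/4})$ over the full circle of directions, and no $d$-spaced array does better in order. This gives a precise form to the experimental observation in [1, Remark 2].

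*Resolution and coherence.* In the setting of [1, Lemma 2] with $\eta<\pi/2$, the exponent in Theorem 3 is
$$\kappa=\tan\Big(\frac\pi4+\frac\eta2\Big)=1+\eta+O(\eta^2).$$
For arrays confined to the axis of the ULA, only $|\sin\theta-\sin\theta'|$ matters. It ranges over $[1-\cos\eta,\,2\cos(\eta/2)]$ by [1, Appendix B]. The proof of Theorem 3 applies with these endpoints in place of $a$ and $b$, and with a final projection onto a line. The optimal exponent for such arrays is thus only $1+\eta^2/2+O(\eta^4)$. At $\eta=\pi/6$, the planar and linear exponents are $\sqrt3$ and about $1.15$.

*Scope.* The arrays of Theorem 3(iii) have diameter $O(\log^5M)$. They mark the limit of the model and are not practical designs. Also, all the optimal coherences above tend to one. Their differences therefore do not change the order of sample bounds such as the recent $O(\mu KM\log M)$ guarantee of [13].

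## VI. Conclusion

We have determined how fast the worst case coherence of a planar array can approach one, for a bounded number of separated targets. With a fixed minimum spacing below half a wavelength, the optimal excess changes from order $M^{-1}$ to order $M^{-3/4}$ as the field of view passes $\pi+\eta$. Without a spacing constraint, and among arrays with $\rho\le\rho_0$, the optimal exponent is $(b+a)/(b-a)$. The leading constants in Theorem 1 and the correct logarithmic factor in Theorem 3 remain undetermined.

## Appendix A: Proof of Lemma 1

Let $\mathcal C$ be the Banach space of continuous functions $g$ on $[-1,\infty)$ with $(2+t)^2g(t)\to0$, normed by $\sup(2+t)^2|g(t)|$. We first show that the functions
$$H_1(t)=\int\chi_1(u)e^{iut}du,\qquad\chi_1\in C_c^\infty(I),$$
are dense in $\mathcal C$.

A functional that annihilates them is a measure $\nu$ on $[-1,\infty)$ with $\int(2+t)^{-2}d|\nu|<\infty$. The function $\int e^{izt}d\nu(t)$ is holomorphic for $\operatorname{Im}z>0$, and it is $O((\operatorname{Im}z)^{-2})$ near the real axis. Its distributional boundary value vanishes on $I$. A holomorphic function with these properties is identically zero [14, Section 3.1]. Hence $\nu=0$, and density follows from the Hahn–Banach theorem.

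Fix $\chi_2\in C_c^\infty(-\varepsilon,\varepsilon)$ whose transform $H_2$ is nonnegative with $H_2(0)=1$; a normalized autocorrelation will do. Write points of the plane as $(t,y)$. Since $H_2$ decays rapidly, there is a constant $C_0$ such that
$$\sum_{(t,y)\in\mathcal Y,\ t\ge-1}(2+t)^{-2}H_2(y)\le C_0$$
for all $d$-spaced sets $\mathcal Y$. Choose $H_1$ within $1/(4C_0)$ of $e^{-t}$ in $\mathcal C$, and let $\chi(u)=\chi_1(u_1)\chi_2(u_2)$.

The function $e^{-t}H_2(y)$ is nonnegative and equals one at the origin. So the points of $\mathcal Y$ with $t\ge-1$ contribute at least $3/4$ to $\operatorname{Re}\sum H$.

A point with $t<-1$ outside the excluded disc satisfies $t^2+y^2\ge-2Lt>2L$. Since $H$ is a Schwartz function, these points contribute at most $1/4$ in modulus once $L$ is large. ∎

## Appendix B: Proof of Lemma 3

*A minimum phase filter.* Put $\varphi=a-1/\Lambda$ and $r=1-\Lambda^{-2}$. Define
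$$P(z)=\exp\Big(2\Lambda\sum_{k\ge1}\frac{\sin k\varphi}kz^k\Big)=\sum_{k\ge0}p_kz^k,\qquad Q(z)=P(rz)=\sum_{k\ge0}q_kz^k.$$
The function $P$ is a limiting case of the Meixner–Pollaczek generating function. In the unit disc, it satisfies
$$\log|P(z)|=\Lambda\big(\pi\omega(z)-\varphi\big),\qquad\frac{P'(z)}{P(z)}=\frac{2\Lambda\sin\varphi}{1-2z\cos\varphi+z^2},\tag{16}$$
where $\omega$ is the Poisson integral of the indicator of the arc $\{e^{iu}:|u|\le\varphi\}$.

The Poisson kernel at radius $r$ is symmetric and decreasing in the angular distance $t$, and it is $O((1-r)/t^2)$. Therefore $\omega(re^{iu})\le\omega(r)=1-O(\Lambda^{-2})$ for all $u$, and $\omega(re^{iu})=O(1/\Lambda)$ for $a\le u\le2\pi-a$. With $N_1=Q(1)$, we obtain
$$N_1\asymp N,\qquad|Q(e^{iu})|\le N_1,\qquad|q_k|\le CNr^k,$$
and
$$|Q(e^{iu})|\le Ce^{-\Lambda a}=CN^{1-\kappa}\qquad(a\le u\le2\pi-a).\tag{17}$$

*Positivity after two summations.* For $n\in\mathbb Z$, put $e_n=\sum_kq_k(n-k)_+$. We claim that $e_n\ge1$ for all $n\ge1$. Let $\nu=\Lambda\cot(\varphi/2)$.

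By (16), the numbers $d_n=np_n$ satisfy $d_0=0$, $d_1>0$ and
$$d_{n+1}+d_{n-1}=\Big(2\cos\varphi+\frac{2\Lambda\sin\varphi}n\Big)d_n\qquad(n\ge1).$$
The factor in parentheses is at least $2$ for $n\le\nu$. By induction, $d_n$ is increasing for $n\le\nu+1$, so $q_k>0$ for $k\le\nu+1$. Since $q_0=1$, the claim holds for $n\le\nu+2$.

For larger $n$, we use Fejér's identity $|k|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos ku}{1-\cos u}du$. It gives
$$\sum_kq_k|n-k|=\frac1{2\pi}\int_{-\pi}^\pi\frac{N_1-\operatorname{Re}\big(e^{-inu}Q(e^{iu})\big)}{1-\cos u}\,du\ge0.$$
By (16), the number $m_1=Q'(1)/N_1$ lies in $[0,\nu]$. Since $t_+=(t+|t|)/2$, we get $e_n\ge N_1(n-m_1)/2\ge1$ for $n>\nu+2$. This proves the claim.

*Truncation.* For $n\ge0$,
$$e_n=N_1(n-m_1)+\sum_kq_k(k-n)_+=N_1(n-m_1)+O(N\Lambda^4r^n).$$
Set $s_n=e_n-e_{n-J}$. For $1\le n\le J$, we have $1\le s_n\le CNJ$. For $n>J$,
$$s_n=N_1J+O(N\Lambda^4r^{n-J})\asymp NJ.\tag{18}$$
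Define $w_n=w_{4J+1-n}=s_n$ for $1\le n\le2J$. Then $w_n\ge1$ and $\sum w_n\asymp NJ^2$. Moreover,
$$(1-z)\sum_nw_nz^n=A(z)-z^{4J+2}A(1/z),\qquad A(z)=\sum_{n=1}^{2J}(s_n-s_{n-1})z^n.$$
If the sum defining $A$ is extended to infinity, it equals $z(1-z^J)Q(z)/(1-z)$. By (18), the omitted terms have total modulus $O(N\Lambda^6e^{-\Lambda^3})=o(N^{1-\kappa})$ on $|z|=1$.

The arc $\{e^{iu}:a\le u\le2\pi-a\}$ is invariant under $z\mapsto1/z$, and $|1-z|$ is bounded below on it. The required bound now follows from (17). ∎

## References

[1] D. S. Kalogerias and A. P. Petropulu, "Matrix completion in colocated MIMO radar: Recoverability, bounds & theoretical guarantees," arXiv:1308.4994, 2013.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[3] S. Sun, W. U. Bajwa and A. P. Petropulu, "MIMO-MC radar: A MIMO radar approach based on matrix completion," arXiv:1409.3954, 2014.

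[4] R. F. Harrington, "Sidelobe reduction by nonuniform element spacing," *IRE Trans. Antennas Propag.*, vol. 9, 1961.

[5] E. Sarradj, "A generic approach to synthesize optimal array microphone arrangements," Berlin Beamforming Conference, BeBeC-2016-S4, 2016.

[6] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.*, vol. 46, 1997.

[7] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[8] V. Havin and B. Jöricke, *The Uncertainty Principle in Harmonic Analysis*. Springer, 1994.

[9] W. Bergweiler and A. Eremenko, "Distribution of zeros of polynomials with positive coefficients," *Ann. Acad. Sci. Fenn. Math.*, vol. 40, 2015.

[10] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, 2001; arXiv:math/0012186.

[11] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

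[12] D. M. Kane, "Small designs for path connected spaces and path connected homogeneous spaces," *Trans. Amer. Math. Soc.*, vol. 367, 2015; arXiv:1112.4900.

[13] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
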